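# ClockFlow: Executing Flow-Based Policies at the Cost of Their Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow-based policy with a variance head can act in one network evaluation at a deterministic state. AdaFlow found experimentally that its average cost stays near one over whole tasks. We determine the cost of an episode. Let $T$ be the horizon, $S$ the effective number of stochastic states, and $H$ the information in the expert's decisions, which is at most their total Shannon entropy. With uniformly accurate networks, the optimal expected number of evaluations needed to reproduce the trajectory distribution, at a given action resolution, is

$$T+\widetilde\Theta\big(S+\sqrt{SH}\big).$$

With exact networks, we also reproduce this distribution with **zero error**. A deterministic action costs one evaluation. Any other action costs a universal constant per bit of information and per dyadic scale of its spread. This bound contains no dimension, Lipschitz constant or accuracy parameter. Both upper bounds use the variance head as the rate of a random clock, whose ringing time selects how much computation the action receives.

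## 1 Introduction

Generative policies imitate multi-modal behavior by calling a network many times per action [2]. AdaFlow [1] reduces this cost by adding a scalar head to a rectified flow [3]. The head predicts a conditional variance, which sets the Euler step size. Hu et al. prove that one step is exact at a deterministic state, and report between 1.17 and 1.56 evaluations per action in their main benchmarks.

This suggests a general principle: beyond one evaluation per action, a policy should pay only for the decisions the expert makes. The analysis in [1] does not establish it. That analysis assumes Lipschitz and curvature bounds, concerns a single action, and does not bound the number of adaptive steps in terms of the expert.

Current sampling theory does not establish it either, because of rare behavior. Suppose that at each state the expert makes one binary choice, except that with probability $1/T$ it performs a maneuver described by $T$ bits. The episode contains $O(T)$ bits. The maneuver occurs in a constant fraction of episodes, so it cannot be ignored. The best general guarantees charge every action for the hardest behavior in its support, and give $\widetilde O(T^{3/2})$ evaluations. We sample this episode exactly with $O(T)$.

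Our method, ClockFlow, attaches a Poisson clock to the unknown action. Its rate grows with the squared distance of that action from the current prediction. The variance head gives the hazard of this clock, so the clock can be simulated before the action is known. Once it has rung, the action is confined to a known scale, and we pay only for that scale.

Our contributions are:

- An exact sampler for every bounded action distribution, whose expected cost is linear in mutual information plus the number of scales, with a universal constant (Theorem 3).
- A closed-loop bound of $T+\widetilde O(S+\sqrt{SH})$ evaluations that tolerates inverse-polynomial network error and needs no knowledge of $S$ or $H$ (Theorem 4).
- A matching lower bound for all executors, which also shows that the variance head is needed for an average cost near one (Theorem 5).

## 2 Related Work

**Complexity of Diffusion and Flow Sampling.** Benton et al. [4] proved nearly linear dependence on the dimension without smoothness. Chen, Chewi, Daskalakis and Rakhlin [5] obtained polylogarithmic dependence on accuracy with $\widetilde O(d_\star)$ queries, where $d_\star$ is defined by covering numbers of the support. Chen et al. [6] improved this to $\widetilde O(\sqrt{d_\star})$, and Wang and Zhang [7] concurrently obtained $\widetilde O(\sqrt d)$. Theorem 4 uses the sampler of [6] as a subroutine, and its square root comes from there. Theorem 3 is independent of these works.

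Bounds in terms of entropy or mutual information are known for stochastic Euler schemes [9, 10, 11]. They are polynomial in the inverse accuracy, which is costly when errors add up over an episode. We obtain dependence on Shannon information together with logarithmic, or no, dependence on accuracy. Our assumptions on the networks are stronger than the mean-square accuracy used in these works.

**Lower Bounds.** Xun and Price [8] introduced random codes of hidden rate as hard instances, and Wang and Zhang [7] mix such codes with a uniform background. We adapt this construction to uniformly accurate networks with a variance head, and sum it over an episode.

**Exact Simulation.** Theorem 3 is an analogue, for network evaluations, of the Knuth–Yao bound on random bits [17]. We use stochastic localization [12], thinning [14], Poisson coins [15], lazy comparisons [18] and Bernoulli factories [16, 20]. Proposals that push a Gaussian through a target-dependent map also appear in [19]. The new ingredients are the variance clock and the pointwise bound of Proposition 1.

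## 3 ClockFlow for Imitation Learning

### 3.1 Flow-Based Policies and Their Cost

At state $s$, the expert draws $a\sim\pi=\pi_E(\cdot\mid s)$ in $\mathbb R^d$. We assume only that $|a|\le D$ for a known $D$. Let $x_t=ta+(1-t)x_0$ with $x_0\sim\mathcal N(0,I)$. The two heads of [1] are

$$v^*(x,t\mid s)=\mathbb E[a-x_0\mid x_t=x],\qquad \sigma^2(x,t\mid s)=\mathbb E\big[|a-x_0-v^*|^2\mid x_t=x\big].$$

Set $\gamma=t^2/(1-t)^2$ and $\theta=tx/(1-t)^2$. The law of $a$ given $x_t=x$ is

$$\pi_{\theta,\gamma}(da)\propto e^{\theta\cdot a-\gamma|a|^2/2}\,\pi(da).$$

Its mean and total variance are $m=x+(1-t)v^*$ and $V=(1-t)^2\sigma^2$.

One **evaluation** therefore returns $(m,V)$ at a chosen $(\theta,\gamma)$ with $\gamma>0$, or at $(0,0)$. As in AdaFlow, each action begins with the evaluation at $(0,0)$, which returns the mean action and the action variance $V(s)$. Other computation, including real arithmetic, is free. We write $N$ for the number of evaluations in an episode.

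**The Target.** Fix a precision $\Gamma>0$. The target action is $a+\Gamma^{-1/2}g$, where $g$ always denotes a standard Gaussian. This is the usual early-stopped flow. Let $P^\Gamma$ be the law of a $T$-step trajectory under these actions. The dynamics are arbitrary.

**Complexity of an Episode.** Let $I(s)$ be the mutual information between $a$ and $a+\Gamma^{-1/2}g$ at state $s$. With expectations under $P^\Gamma$, define

$$H=\mathbb E\sum_{k=1}^T I(s_k),\qquad S=\mathbb E\sum_{k=1}^T\min\{1,\Gamma V(s_k)\},$$

$$S_+=\mathbb E\sum_{k=1}^T\mathbf 1\{V(s_k)>0\}\log\big(e+\Gamma V(s_k)\big).$$

The information $I(s)$ is at most the entropy of $\pi_E(\cdot\mid s)$, and at most $\frac d2\log(1+\Gamma V(s)/d)$. Throughout, $C$ denotes a universal constant.

### 3.2 The Variance as a Clock

We first show that an Euler-type step is a valid rejection proposal in every dimension.

**Proposition 1.** *Let $\nu$ be a compactly supported law of a vector $u$. Let $\nu_g\propto e^{g\cdot u}\nu$ have mean $\mu(g)$ and covariance $\Sigma(g)$. Let $p$ be the density of $\nu*\mathcal N(0,I)$, and $q$ the density of $g+\mu(g)$. For every $g$,*

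$$w(g):=\frac pq\big(g+\mu(g)\big)=\mathbb E_{\nu_g}\big[e^{-|u-\mu(g)|^2/2}\big]\,e^{-\mathrm{KL}(\nu_g\|\nu)}\det\big(I+\Sigma(g)\big)\le \mathbb E_\nu e^{|u|^2}.\tag{1}$$

The bound involves an exponential moment, which a rare distant action can make enormous. The clock replaces it by a second moment.

**The Clock.** Let $\nu=\pi_{\theta,\gamma}$ have mean $c$, and suppose we want to advance $\gamma$ by $h$. Given $a\sim\nu$, consider a Poisson process of rate

$$Q=1+h|a-c|^2.$$

Averaged over $a$, its first ring has hazard $\mathbb E[Qe^{-rQ}]/\mathbb E[e^{-rQ}]$ at time $r$. The law proportional to $e^{-rQ}\nu$ is again of the form $\pi_{\theta',\gamma'}$. One evaluation $(m,V)$ at that point gives the hazard as $1+h(V+|m-c|^2)$.

Let $\tau$ be the second ring. Then $\tau Q$ has a Gamma$(2,1)$ law, whatever $\nu$ is. Hence steps of size proportional to $\tau h$ have bounded exponential moments on average. Their expected number is of order $\mathbb E[1/\tau]=\mathbb EQ$.

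**Proposition 2.** *Let $\pi_{\theta,\gamma}$ have variance $V$, and let $h>0$. The vector $ha+\sqrt h\,g$, with $a\sim\pi_{\theta,\gamma}$, can be sampled exactly using at most $C(1+hV)$ evaluations in expectation.*

The proofs are in Appendices A.1–A.3.

### 3.3 Entropy-Adaptive Execution

> **Algorithm 1. ClockFlow: exact execution at state $s$**
>
> 1. Evaluate $(m,V(s))$ at $(0,0)$. If $V(s)=0$, return $m+\Gamma^{-1/2}g$.
> 2. Set $\theta=0$, $\gamma_0=0$, $\gamma_1=\min\{\Gamma,1/V(s)\}$, and $\gamma_{j+1}=\min\{\Gamma,2\gamma_j\}$ for $j\ge1$.
> 3. For $j=0,1,\dots$ while $\gamma_j<\Gamma$:
>    - Put $h=\gamma_{j+1}-\gamma_j$ and evaluate the mean $c$ of $\pi_{\theta,\gamma_j}$.
>    - Simulate the second ring $\tau$, and put $n=\lceil16/\tau\rceil$.
>    - Given $\tau$, draw the observations $y_i=\sqrt{2h/n}\,(a-c)+\sqrt2\,g_i$, $i\le n$, one at a time from their conditional laws, by rejection (Lemma B).
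>    - Add $hc+\sqrt{h/(2n)}\sum_i y_i$ to $\theta$, and discard $\tau$.
> 4. Return $\theta/\Gamma$.

**Theorem 3 (Exact execution).** *With exact heads, Algorithm 1 returns a sample with law exactly $\pi_E(\cdot\mid s)*\mathcal N(0,\Gamma^{-1}I)$. It uses one evaluation if $V(s)=0$. Otherwise its expected number of evaluations is at most*

$$C\big(I(s)+\log(e+\Gamma V(s))\big).$$

*Consequently, the executed trajectory has law exactly $P^\Gamma$, and*

$$\mathbb EN\le T+C(S_++H).$$

The bound $D$ sets only the spacing of some finite differences. It does not enter the cost.

**Approximate Networks.** Allowing a small error gives two further savings. Nearly deterministic states cost nearly one evaluation, and information enters through a square root. Call the heads **$\delta$-accurate** if $\sqrt\Gamma\,|\hat m-m|\le\delta$ and $\Gamma|\hat V-V|\le\delta$ at every input.

**Theorem 4 (Optimal execution).** *Let $0<\varepsilon\le1/10$ and $P=dT(2+\Gamma D^2)/\varepsilon$. There is an executor, depending only on $d,T,\Gamma,D,\varepsilon$, with the following property. For all $P^{-C}$-accurate heads, its trajectory law is within total variation $\varepsilon$ of $P^\Gamma$, and*

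$$\mathbb EN\le T+1+C(\log P)^C\big(S+\sqrt{SH}\big).$$

In particular, the cost per action tends to one whenever $S+\sqrt{SH}=o(T/\log^C P)$. The proofs are in Appendices A.4 and A.5.

**Discussion of ClockFlow and AdaFlow.** AdaFlow's step size $\eta/\sigma$ leads to about $\eta^{-1}\int\sigma\,dt$ steps. The proof of Theorem 4 bounds the cost of one action by logarithmic factors times

$$1+\int_0^{t_\Gamma}\frac{(\mathbb E\,\sigma^2(x_t,t\mid s))^{1/2}}{1-t}\,dt,\qquad t_\Gamma=\frac{\sqrt\Gamma}{1+\sqrt\Gamma}.$$

So the integrated standard deviation, measured relative to the remaining noise, is a sufficient budget in expectation. A step-size rule treats two posteriors with equal variance alike. The clock spends the same budget at random, and occasionally gives one action much more work.

## 4 Optimality and Comparison

**Theorem 5.** *Let $1\le S_0\le T$ be integers, $H_0\ge1$ and $0<\delta<1$.*

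*(a) There is a family of tasks with $S\le S_0$, $H\le H_0$, $\Gamma=1$, and $d,D$ polynomial in $S_0,H_0$, equipped with $\delta$-accurate heads, such that the following holds. Any executor with trajectory error at most $1/10$ in total variation on the whole family has, on some member,*

$$\mathbb EN\ge T+\frac1C\left(S_0+\sqrt{\frac{S_0H_0}{\log(2H_0/\delta)}}\right).$$

*(b) Suppose an executor sees only the exact velocity, and has error at most $1/10$ on all tasks with $d=\Gamma=1$ and $D=10$. Then it has $\mathbb EN\ge1.75\,T$ on a deterministic expert, for which $S=H=0$.*

Executors here may keep memory and query any state at any time. With $\delta=P^{-C}$, part (a) matches the overhead in Theorem 4 up to logarithms, in the same accuracy model. The proof is in Appendix A.6.

Table 1 compares episode costs. Earlier guarantees are applied at every state. The last column is the example of Section 1, with $d=T$, $\Gamma=1$ and fixed $\varepsilon$. There the action is uniform on $\{\pm e_1\}$, except that with probability $1/T$ it comes from a fully supported law on $\{\pm1\}^T$. Each state has variance at most $2$ and entropy at most $3\log2$, while $d_\star\asymp T$.

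**Table 1.** Evaluations per episode.

| Method | Networks | Error | Cost | Example |
|---|---|---|---|---|
| Stochastic Euler [10, 11] | mean-square accurate | $\varepsilon$ | $\widetilde O(T+TH/\varepsilon^2)$ | $\widetilde O(T^2)$ |
| First-order rejection [5] | mean-square accurate | $\varepsilon$ | $\widetilde O(Td_\star)$ | $\widetilde O(T^2)$ |
| Adaptive predictor–corrector [6] | mean-square accurate | $\varepsilon$ | $\widetilde O(T\sqrt{d_\star})$ | $\widetilde O(T^{3/2})$ |
| **Theorem 3** | exact | $0$ | $T+O(S_++H)$ | $O(T)$ |
| **Theorems 4 and 5** | uniformly accurate | $\varepsilon$ | $T+\widetilde\Theta(S+\sqrt{SH})$ | $\widetilde O(T)$ |

## 5 Conclusion

The velocity and variance heads of AdaFlow suffice to execute an expert at a cost set by the information in its decisions, without distillation or smoothness assumptions. The resulting overhead is optimal up to logarithms.

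These are query-complexity results. The constants are large, and we report no experiments. The clock evaluates the networks at points that need not be typical of the training distribution, which is why we assume uniform accuracy. We do not know whether the same law holds under mean-square accuracy, or whether the square root can be attained with zero error.

## A Appendix

We write $\phi$ for the standard Gaussian density. We repeatedly use that the mean of a function $\psi$ under the law proportional to $e^{r\psi}\nu$ is nondecreasing in $r$, since its derivative is a variance.

### A.1 Proof of Proposition 1

Let $F(g)=\log\mathbb E_\nu e^{g\cdot u}$. The map $g\mapsto g+\mu(g)$ is the gradient of the smooth, strongly convex function $|g|^2/2+F(g)$. It is therefore a diffeomorphism of $\mathbb R^d$, and $q(g+\mu)=\phi(g)/\det(I+\Sigma)$. Also,

$$\frac{p(g+\mu)}{\phi(g)}=\mathbb E_\nu e^{g\cdot(u-\mu)-|u-\mu|^2/2}=e^{F(g)-g\cdot\mu}\,\mathbb E_{\nu_g}e^{-|u-\mu|^2/2}.$$

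Since $\mathrm{KL}(\nu_g\|\nu)=g\cdot\mu-F(g)$, this proves the identity. The bound follows from the Gibbs variational inequality:

$$\log\det(I+\Sigma)\le\operatorname{tr}\Sigma\le\mathbb E_{\nu_g}|u|^2\le\mathrm{KL}(\nu_g\|\nu)+\log\mathbb E_\nu e^{|u|^2}.\qquad\square$$

### A.2 Drawing One Observation Exactly

Call a number or vector **accessible** if it can be computed to any prescribed tolerance with at most $C$ evaluations. We nest this notion only a bounded number of times, so all constants stay universal. We use three kinds of coins.

- **Lazy coin.** To toss a coin with accessible probability, draw a uniform variable. Compute the probability to tolerances $4^{-1},4^{-2},\dots$ until the comparison is decided. The expected cost is at most $C$.
- **Poisson coin.** Suppose $0\le f\le B$ on $[0,1]$, with $B$ known and each $f(r)$ accessible. Draw $\mathrm{Poisson}(B)$ uniform points $r$, and mark each with probability $f(r)/B$. No point is marked with probability $\exp(-\int_0^1f)$. The expected cost is at most $CB$. When a bound is only accessible, we use a known number exceeding it by at most $1$.
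- **Linear factory [16].** Let $\lambda>1$ and $\epsilon\in(0,1)$ be known. From a coin of unknown probability $p$ with $\lambda p\le1-\epsilon$, one can produce a coin of probability $\lambda p$ using at most $9.5\lambda/\epsilon$ tosses in expectation.

**Lemma A.** *Let $Q=1+h|a-c|^2$ with $h>0$ and $c$ known. Let $\gamma'>0$ be known, $\theta'$ accessible and $j\in\{0,1,2\}$. Under the law proportional to $Q^j\pi_{\theta',\gamma'}$, the means of $a$, $|a|^2$ and $(z\cdot a)^2$, for known $z$, are accessible.*

*Proof.* The function $\Lambda(\theta,\gamma)=\log\int e^{\theta\cdot a-\gamma|a|^2/2}d\pi$ generates the cumulants of $(a,-|a|^2/2)$. One evaluation gives $\nabla\Lambda=(m,-(V+|m|^2)/2)$.

Each required mean is a ratio with denominator $\mathbb EQ^j\ge1$. Its numerator and denominator are joint moments of at most four affine functions of $(a,|a|^2)$, at most one of them vector-valued. By the moment–cumulant formula, these are polynomials in boundedly many directional derivatives of $\nabla\Lambda$, of order at most three.

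The derivatives of $\Lambda$ of orders one to five are bounded by known functions of $D$. Each directional derivative can thus be computed to any tolerance by a finite difference with at most eight evaluations, using a small enough spacing and a good enough approximation of $\theta'$. $\square$

**Lemma B.** *Let $a$ have law proportional to $Q^2\pi_{\theta',\gamma'}$, and let $\nu$ be the law of $u=\alpha(a-c)$. Suppose all these parameters are known and $\gamma'>6\alpha^2$. Then $\nu*\mathcal N(0,2I)$ can be sampled exactly with at most $C\,\mathbb E_\nu e^{4|u|^2}$ evaluations in expectation.*

*Proof.* Lemma A applies to every tilt $e^{\xi\cdot u+\beta|u|^2}\nu$ with $\beta\le3$. Define

$$Z=\mathbb E_\nu e^{3|u|^2},\qquad \nu^+=Z^{-1}e^{3|u|^2}\nu,\qquad R_+=\mathbb E_{\nu^+}|u|^2,\qquad R=R(g)=\mathbb E_{\nu_g}|u|^2.$$

We have $\mathrm{KL}(\nu_g\|\nu^+)=\mathrm{KL}(\nu_g\|\nu)-3R+\log Z$. So (1) gives $w(g)/(2eZ)=A_1A_2A_3$, where

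$$A_1=\mathbb E_{\nu_g}e^{-|u-\mu|^2/2},\qquad A_2=e^{-\mathrm{KL}(\nu_g\|\nu^+)},\qquad A_3=\tfrac12e^{-3R-1}\det(I+\Sigma).$$

Draw $g$, and accept it if three independent coins with these probabilities all succeed. Otherwise repeat. Since $\mathbb Ew(g)=1$, a trial succeeds with probability $1/(2eZ)$, and the accepted $y=g+\mu(g)$ has law $\nu*\mathcal N(0,I)$. The number $Z$ is never computed.

*First coin.* We have $-\log A_1=\int_0^1f(r)\,dr$, where $f(r)$ is the mean of $|u-\mu|^2/2$ under the law proportional to $e^{-r|u-\mu|^2/2}\nu_g$. Here $0\le f(r)\le f(0)\le R/2$, so a Poisson coin costs at most $C(1+R)$.

*Second coin.* Let $\psi=g\cdot u-3|u|^2$, and let $k(r)$ be its mean under the law proportional to $e^{r\psi}\nu^+$. Then

$$-\log A_2=\int_0^1\big(k(1)-k(r)\big)\,dr.$$

The integrand lies between $0$ and $J=k(1)-k(0)$, so a Poisson coin costs at most $C(1+J)$. Gaussian integration by parts gives $\mathbb E[g\cdot\mu(g)]=\mathbb E\operatorname{tr}\Sigma(g)\le\mathbb ER$. Therefore

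$$\mathbb EJ=\mathbb E[g\cdot\mu(g)]-3\mathbb ER+3R_+\le3R_+-2\mathbb ER.$$

The first two coins together cost at most $C(1+R_+)$ in expectation.

*Third coin.* For independent standard Gaussians $z_1,z_2$,

$$p_0:=\det(I+\Sigma)^{-1}=\mathbb E\exp\big(-\tfrac12z_1^\top\Sigma z_1-\tfrac12z_2^\top\Sigma z_2\big).$$

A $p_0$-coin thus has constant expected cost. Choose a known $b\in[e^{-R-1},e^{-R}]$, so that $b\le p_0$, and put $\rho=1-b/2$. Since $(1-p_0)/\rho\le1-b/2$, the linear factory gives a coin of probability $(1-p_0)/\rho$ at cost $C/b$.

Draw $j\ge0$ with probability $(1-\rho)\rho^j$, and require $j$ such coins to succeed. This test has expected cost at most $C/b^2$, and it succeeds with probability

$$\sum_{j\ge0}(1-\rho)(1-p_0)^j=\frac b{2p_0}.$$

Run the test only with probability $e^{-3R-1}/b\le\min\{1,e^2b^2\}$, and otherwise declare failure. The resulting coin has probability $A_3$ and constant expected cost.

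*Total cost.* By Wald's identity, the expected cost of all trials is at most

$$CZ(1+R_+)=C\,\mathbb E_\nu\big[(1+|u|^2)e^{3|u|^2}\big]\le C\,\mathbb E_\nu e^{4|u|^2}.$$

*An explicit output.* The accepted $y$ is only accessible. Compute $\hat y$ with $|\hat y-y|\le d^{-1/2}$. The density ratio of $\mathcal N(y,I)$ to $\mathcal N(\hat y,(1+1/d)I)$ is accessible at each point, and is at most

$$(1+1/d)^{d/2}e^{d|y-\hat y|^2/2}\le e.$$

Rejection sampling with lazy coins now gives an explicit draw from $\mathcal N(y,I)$ at constant expected cost. Its law is $\nu*\mathcal N(0,2I)$. $\square$

### A.3 Proof of Proposition 2

Let $\nu=\pi_{\theta,\gamma}$, and let $c,Q$ be as in Section 3.2. Consider the following joint law. Draw $a\sim\nu$, and then the first two rings $\tau_1<\tau$ of a Poisson process of rate $Q$. Set

$$n=\lceil16/\tau\rceil,\qquad u=\sqrt{2h/n}\,(a-c),\qquad y_i=u+\sqrt2\,g_i\quad(1\le i\le n).$$

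Given $(a,\tau)$, the vector $hc+\sqrt{h/(2n)}\sum_iy_i$ has law $\mathcal N(ha,hI)$. It therefore suffices to simulate $(\tau_1,\tau,y_1,\dots,y_n)$ in order, from their conditional laws with $a$ integrated out.

*The rings.* The hazard of $\tau_1$, and the hazard of $\tau$ after $\tau_1$, are

$$\lambda_1(r)=\frac{\mathbb E_\nu[Qe^{-rQ}]}{\mathbb E_\nu[e^{-rQ}]},\qquad\lambda_2(r)=\frac{\mathbb E_\nu[Q^2e^{-rQ}]}{\mathbb E_\nu[Qe^{-rQ}]}.$$

Both are accessible, nonincreasing and at least $1$. Simulate them by thinning. Use constant candidate rates that exceed $\lambda_1(0)=\mathbb EQ$ and $\lambda_2(\tau_1)=\mathbb E[Q\mid\tau_1]$, respectively, by at most $1$. Each candidate is accepted with probability at least the reciprocal of its candidate rate. The expected number of candidates is thus at most $2+2\mathbb EQ$.

*The observations.* Given $(\tau_1,\tau,y_1,\dots,y_{i-1})$, the law of $a$ is proportional to

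$$Q^2e^{-\tau Q}\prod_{l<i}e^{y_l\cdot u/2-|u|^2/4}\,\nu.$$

This has the form $Q^2\pi_{\theta',\gamma'}$ with $\gamma'\ge2\tau h>12h/n$. Lemma B, with $\alpha^2=2h/n$, draws $y_i$ from its conditional law.

Now $4|u|^2\le\tau Q/2$. The variable $G=\tau Q$ has density $xe^{-x}$ and is independent of $a$. By the tower property, all observations together have expected cost at most

$$C\,\mathbb E\big[ne^{G/2}\big]\le C\,\mathbb E\big[(1+16Q/G)e^{G/2}\big]=C(4+32\,\mathbb EQ).$$

Since $\mathbb EQ=1+hV$, the proof is complete. $\square$

### A.4 Proof of Theorem 3

The case $V(s)=0$ is immediate. Otherwise let $\theta_\gamma=\gamma a+W_\gamma$, where $W$ is an independent Brownian motion. Given this path up to $\gamma$, the law of $a$ is $\pi_{\theta_\gamma,\gamma}$. So the process is Markov, and Proposition 2 samples its transitions. Algorithm 1 therefore returns $\theta_\Gamma/\Gamma$, which has the target law.

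Let $\mathrm{mmse}(\gamma)$ be the expected variance of $\pi_{\theta_\gamma,\gamma}$. It is nonincreasing, and the I-MMSE identity [13] states that $\int_0^\Gamma\mathrm{mmse}=2I(s)$. Write $h_j=\gamma_{j+1}-\gamma_j$. Then $h_0\,\mathrm{mmse}(0)\le1$. For $j\ge1$ we have $h_j\le\gamma_j$, and the intervals $(\gamma_j/2,\gamma_j]$ with $\gamma_j<\Gamma$ are disjoint. Hence

$$\sum_{j\ge0}h_j\,\mathrm{mmse}(\gamma_j)\le1+2\int_0^\Gamma\mathrm{mmse}=1+4I(s).\tag{2}$$

There are at most $2+\log_2(1+\Gamma V(s))$ epochs. Summing Proposition 2 over them proves the bound for one action. Every action kernel is exact, so the trajectory has law $P^\Gamma$. Summing over its states bounds $\mathbb EN$. $\square$

### A.5 Proof of Theorem 4

Rescale actions so that $\Gamma=1$. Put $\zeta=P^{-K}$ for a large universal $K$, and $L=\log(1/\zeta)$. Then $d,D^2\le1/\zeta$. Assume $\delta\le\zeta^{16}$. In this proof, $\widetilde O$ hides factors $CL^C$. Project all estimated means onto the ball of radius $D$, and clip estimated variances below at zero.

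We use the following result.

**Theorem ([6], Theorem 1.1).** *Let $\rho$ be a law on $\mathbb R^d$ with second moment at most $d$. Let $w_0,\epsilon\in(0,1)$ and $\eta\in(0,1]$, and put $\ell=C\log(2d/(\eta w_0\epsilon))$. Define*

$$d_\star=1\vee\inf_{\varrho>0}\big[\log\mathcal N_{\rm cov}(\operatorname{supp}\rho,\varrho)+\varrho^2/w_0\big]\wedge d,$$

*where $\mathcal N_{\rm cov}$ is the covering number, and let $k\in[d_\star,d]$ be given. Suppose that for every $w\ge w_0$, the score of $\rho*\mathcal N(0,wI)$ is estimated with mean-square error at most $\epsilon_{\rm sc}^2/w$. Then a sampler using at most $(\sqrt k+\eta k)\ell^6$ queries is within total variation $\epsilon+\epsilon_{\rm sc}\ell^3/\sqrt\eta$ of $\rho*\mathcal N(0,w_0I)$.*

Rescaling by $1/(2\varrho)$ and taking $\eta=d^{-1/2}$ and $k=\min\{\varrho^2,d\}$ gives:

**(F)** Let $\rho$ be supported in $\{|u|\le\varrho\}$, where $1\le\varrho\le2D+1$. Suppose its posterior mean is estimated with root-mean-square error $\widetilde O(\zeta^2)$ at every noise variance $w\ge1$. Then $\rho*\mathcal N(0,I)$ can be sampled within $\widetilde O(\zeta)$ using $\widetilde O(\min\{\varrho,\sqrt d\})$ queries.

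**Step 1: the clock.** Consider an epoch with posterior $\nu$ of variance $V$, estimated mean $c$ and length $h\le1$. Put

$$u=\sqrt h\,(a-c),\qquad Q=\zeta+2L|u|^2\le Q_{\max}:=1+8LD^2.$$

It suffices to sample $y=u+g$, since the required increment is $hc+\sqrt h\,y$. Let $\tau$ be the minimum of $1$ and the first ring at rate $Q$. The conditional law $\nu^\tau$ of $a$ is proportional to $Qe^{-\tau Q}\nu$ if $\tau<1$, and to $e^{-Q}\nu$ if $\tau=1$.

The hazard $f(r)$ is nonincreasing, and one evaluation gives an estimate $\hat f(r)$ within $\zeta^2$ of it. A clock with hazard $\hat f$ on $[0,1]$ is within total variation $\zeta^2$ of $\tau$.

To simulate this clock, split $[0,1]$ into an initial interval of length at most $1/Q_{\max}$ and $O(L)$ dyadic intervals $[r,2r]$. On an interval with left endpoint $r$, thin at rate $\hat f(r)+2\zeta^2$. A dyadic interval is reached with probability at most $e^{-rf(r)+\zeta^2}$, and then has at most $rf(r)+3\zeta^2$ candidates in expectation. Each interval, including the initial one, thus has constant expected cost. The total is $O(L)$.

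**Step 2: sampling given the clock.** The variable $\tau Q$ is dominated by a unit exponential. By Markov's inequality, $\nu^\tau(\tau Q>20L)\le\zeta^{10}$ except on a set of $\tau$ of probability $\zeta^{10}$. Outside that set, all but $\zeta^{10}$ of the mass of $\nu^\tau$ has

$$|u|\le\varrho:=\min\{\sqrt{10/\tau},\,2D+1\}.$$

Let $\rho$ be the law of $u$ under $\nu^\tau$, conditioned on this ball. The posterior means of $u$ under $\rho$ and under $\nu^\tau$ differ by at most $4D$ times the posterior probability of the discarded part. For observations from $\rho$, that probability has mean at most $2\zeta^{10}$. So the root-mean-square difference is at most $6D\zeta^5$.

The posterior of $\nu^\tau$ given a Gaussian observation is either some $\pi_{\theta',\gamma'}$, or proportional to $Q\pi_{\theta',\gamma'}$. In the second case its mean is

$$m+\operatorname{Cov}(a,Q)/\mathbb EQ,$$

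with moments taken under $\pi_{\theta',\gamma'}$. The denominator is at least $\zeta$, and one evaluation gives it within $\widetilde O((1+D)\delta)$. The covariance is minus the derivative at $r=0$ of the mean under the tilt $e^{-rQ}$. A forward difference with spacing $\sqrt\delta$ gives it within $C(1+DQ_{\max}^2)\sqrt\delta$. Two evaluations therefore give the posterior mean within $\widetilde O(\zeta^4)$.

Apply (F). The epoch has error $\widetilde O(\zeta)$. Since $\mathbb E[\tau^{-1/2}\mid a]\le1+2\sqrt Q$, its expected cost is

$$\widetilde O\big(\min\{1+\sqrt{hV},\sqrt d\}\big).$$

The error in the clock adds only $\widetilde O(\zeta^2\sqrt d)$ to this cost.

**Step 3: a general action.** Use doubling epochs starting from $\gamma_1=\min\{1,D^{-2}\}$. There are $O(L)$ of them, and (2) still holds. The simulated chain is within $\widetilde O(\zeta)$ of the true one, which changes the expected cost by $\widetilde O(\zeta\sqrt d)$. By Jensen's inequality, Cauchy–Schwarz and (2), the expected cost is

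$$\widetilde O\Big(1+\sum_j\sqrt{h_j\,\mathrm{mmse}(\gamma_j)}\Big)\le\widetilde O\big(1+\sqrt{I(s)}\big).\tag{3}$$

It is also $\widetilde O(\sqrt d)$. By monotonicity, the sum is at most $1+C\int_0^1\sqrt{\mathrm{mmse}(\gamma)}\,d\sqrt\gamma$, which gives the integral in Section 3.3.

**Step 4: a nearly deterministic action.** Put $\omega=\hat V(s)+2\zeta$, and suppose $L\omega\le c_0$ for a small universal $c_0$. Use a single epoch with $h=1$, centered at the initial estimated mean. Then $\mathbb E|u|^2\le\omega$ and $|\mathbb Eu|\le\omega$.

The estimated hazard is at most $CL\omega$, so thinning at this constant rate costs $O(L\omega)$. If the clock rings before time $1$, use Step 2. The ringing time has density at most $CL\omega$, so this branch contributes expected cost $\widetilde O(\omega\int_0^1r^{-1/2}dr)=\widetilde O(\omega)$.

If it does not ring, we use first-order rejection sampling, as in [5], with a very small Poisson rate. Let $\kappa=2L+\frac12$, and let $\rho$ now be the law of $u$ tilted by $e^{-\kappa|u|^2}$. Its normalizer is at least $1-\kappa\omega\ge\frac12$. The required density of $y$ is proportional to $\phi M$, where $M(y)=\mathbb E_\rho e^{u\cdot y}$.

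Let $k(r)=\frac d{dr}\log M(ry)$. This function is nondecreasing, it integrates to $\log M(y)$ over $[0,1]$, and one evaluation gives it within $\delta|y|$. We bound its endpoints for $y\sim\phi$.

Since $1-e^{-x}\le\sqrt x$, we have $|\mathbb E_\rho u|\le2(1+\sqrt\kappa)\omega$. So $|k(0)|=|y\cdot\mathbb E_\rho u|\le CL\omega$ except with probability $2\zeta^2$.

Next let $Y=\mathbb E_\rho[(u\cdot y)^2e^{|u\cdot y|}]$. For $p=2L\le\kappa$, Minkowski's and Hölder's inequalities give

$$\|Y\|_{L^p(\phi)}\le8p\,\mathbb E_\rho\big[|u|^2e^{p|u|^2}\big]\le16p\,\omega.$$

Thus $Y\le32eL\omega$ except with probability $\zeta^2$. From $xe^x\le x+x^2e^{|x|}$ and $M(y)\ge e^{k(0)}$, we get $k(1)\le e^{|k(0)|}(|k(0)|+Y)$.

It follows that $|k|\le B:=CL\omega\le1$ on $[0,1]$, outside a set of Gaussian measure $3\zeta^2$. We also have $\int\phi M\ge1$ and $\|M\|_{L^2(\phi)}\le\mathbb E_\rho e^{|u|^2}\le2$. By Cauchy–Schwarz, the exceptional set has $\phi M$-mass $O(\zeta)$.

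Let $\hat k$ be the estimate of $k$, clipped to $[-B,B]$. Propose $y\sim\phi$ repeatedly, and accept with a Poisson coin of probability $\exp(-\int_0^1(B-\hat k))$. A trial costs $2B$ evaluations in expectation and succeeds with probability at least $e^{-2}$. Outside the exceptional set, the acceptance probability is within $\delta|y|$ of $e^{-B}M(y)$. So this branch has error $O(\zeta)$ and cost $O(L\omega)$. The whole action has error $\widetilde O(\zeta)$ and expected cost $1+\widetilde O(\omega)$.

**Step 5: the episode.** Use Step 4 when $L\omega\le c_0$, and Step 3 otherwise. In the latter case $V(s)\ge c_0/(2L)$. With $\bar V(s)=\min\{1,V(s)\}$, the expected cost at every state is therefore at most

$$1+\widetilde O\Big(\zeta+\bar V(s)+\sqrt{\bar V(s)I(s)}\Big),$$

and it is also $\widetilde O(\sqrt d)$.

Couple the executed and target trajectories until their first different action. They differ with probability $\widetilde O(T\zeta)$. Replacing the executed state distribution by $P^\Gamma$ changes the expected total cost by $\widetilde O(T^2\sqrt d\,\zeta)$. For large $K$, the trajectory error is at most $\varepsilon$, and the cost terms containing $\zeta$ sum to at most $1$. Finally, Cauchy–Schwarz gives $\mathbb E\sum_k\sqrt{\bar V(s_k)I(s_k)}\le\sqrt{SH}$. $\square$

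### A.6 Proof of Theorem 5

Let $s_k=k$, regardless of the actions. For part (a), the last $T-S_0$ states have action $0$. Each of the first $S_0$ states receives an independent random instance, consisting of an action law, its heads and a test set $A$.

**A reduction.** Suppose there are fixed reference replies and a number $q>0$ such that:

1. The initial evaluation differs from its reference reply with probability at most $0.01$. Every fixed query does so with probability at most $q$.
2. For every instance, the target action lies in $A$ with probability at least $0.45$.
3. Every fixed point lies in $A$ with probability at most $0.01$ over the instance.

We claim that $\mathbb EN\ge T+0.02\,S_0/q$ on some task.

Fix a state $k\le S_0$. Let $N_k$ count its evaluations after the initial one, and put $j=\lfloor0.1/q\rfloor$. Compare the real run with a reference run that has the same randomness, but receives reference replies at state $k$. The reference run is independent of the instance at $k$.

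With probability at least $0.99-jq$, its initial query and its first $j$ further queries at $k$ have real replies equal to the reference replies. If also $N_k\le j$, the two runs coincide. The executed action $y_k$ therefore satisfies

$$0.45-0.1\le\Pr(y_k\in A)\le\Pr(N_k>j)+jq+0.02.$$

Hence $\mathbb EN_k\ge0.23(j+1)\ge0.02/q$. Sum over $k$, and choose a task whose cost is at least the average. This proves the claim.

**The term $S_0$.** Let $d=100$ and $p=(100S_0)^{-2}$, and choose $i$ uniformly from $\{1,\dots,100\}$. The action is $10e_i$ with probability $1-p$, and $-10(1-p)e_i/p$ otherwise. Its entropy is at most $2\sqrt p\le1/S_0$, so $H\le1$. Its mean is $0$, and its variance does not depend on $i$.

Use exact heads, and let $A=\{y:y_i>y_l\text{ for all }l\ne i\}$. Conditions 1–3 hold with $q=1$.

**The square-root term.** Let $n=\lfloor H_0/S_0\rfloor$. We may assume that $n$ exceeds a large constant times $\log(2H_0/\delta)$, since otherwise the previous family suffices.

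Let $U$ be uniform on $\{\pm1\}^n$. Draw $r$ uniformly from $[n/100,n/50]$, put $K=\lceil e^r\rceil$, and draw $x_1,\dots,x_K$ independently from $U$. The action law is

$$\pi=\frac12U+\frac1{2K}\sum_{l=1}^K\delta_{x_l}.$$

Its entropy is at most $n\log2$, so $H\le H_0$.

Let $A$ contain the points whose sign vector is within Hamming distance $n/4$ of some $x_l$. Unit Gaussian noise flips a sign with probability below $0.16$, so Condition 2 follows from Hoeffding's inequality. The same inequality bounds the probability in Condition 3 by $Ke^{-n/8}\le0.01$.

The reference replies are those of $U$, namely $m_0=\tanh\theta$ coordinatewise and $V_0=n-|m_0|^2$. Let the heads return these whenever $|m-m_0|\le\delta/(2\sqrt n)$, and the exact values otherwise. Since $V=n-|m|^2$, these heads are $\delta$-accurate everywhere.

It remains to check Condition 1. Fix a query, and put $\ell(x)=\sum_i\log(1+x_i\tanh\theta_i)$. Bayes' rule gives $|m-m_0|\le|W|$, where

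$$W=\frac1K\sum_{l=1}^Ke^{\ell(x_l)}(x_l-m_0),\qquad\mathbb E[W\mid r]=0.$$

Under the product law $e^\ell U$, each summand $\ell_i$ of $\ell$ satisfies $e^{\ell_i}\le2$ and $\mathbb Ee^{-\ell_i}=1$. Hence $\mathbb Ee^{|\ell_i|}\le3$, uniformly in $\theta$. Let $\bar\ell$ be the mean of $\ell$ under this law, and put

$$\Delta=C\sqrt{n\log(n/\delta)}\le n/200,\qquad\beta=(\delta/n)^4.$$

Call $x$ typical if $|\ell(x)-\bar\ell|\le\Delta$. For large $C$, Bernstein's inequality bounds the $e^\ell U$-mass of atypical points by $\beta$, and also $e^{-\Delta/2}\le\beta$. The contribution of atypical codewords to $W$ has expected norm at most $2\sqrt n\,\beta$. For typical codewords there are two cases.

- If $r\le\bar\ell-2\Delta$, one exists with probability at most $Ke^{-\bar\ell+\Delta}\le2e^{-\Delta}$.
- If $r\ge\bar\ell+2\Delta$, their contribution has mean of norm at most $2\sqrt n\,\beta$, and total variance at most $4ne^{\bar\ell+\Delta}/K\le4ne^{-\Delta}$.

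In both cases, Markov's inequality gives $\Pr(|W|>\delta/(2\sqrt n)\mid r)\le1/n$. The remaining values of $r$ have probability at most $400\Delta/n$. At the initial query, $\bar\ell=0$, so the second case always applies. Condition 1 thus holds with $q=C\sqrt{\log(n/\delta)/n}$.

Taking whichever of the two families gives the larger bound proves (a).

**Part (b).** Compare the expert that always plays $0$ with the expert that plays a uniform element of $\{\pm10\}$ at state $k$, and $0$ elsewhere. Their initial velocities agree. So the two runs coincide unless a further evaluation is made at state $k$.

The event $|y_k|>5$ has target probability below $0.001$ for the first expert and above $0.999$ for the second. An executor with error at most $1/10$ on both must therefore make a further evaluation at state $k$, on the deterministic expert, with probability at least $0.79$. Summing over $k$ proves (b). $\square$
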